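# Graph as Point Set in Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Li and Zhang (2024) convert a graph on $n$ nodes into a point set so that two graphs are isomorphic exactly when their point sets agree up to an orthogonal transformation. For a connected graph, their points span $n$ or $n-1$ dimensions. We prove the same equivalence in dimension $\lfloor n/2\rfloor$. The points lie on a sphere, edges are read from the signs of inner products, and the coordinates can be computed in polynomial time. The dimension is optimal. No conversion satisfying the equivalence saves more than one further dimension, and no further saving is possible for infinitely many $n$. More generally, when every pair of nodes has one of $k$ types, we give a conversion of dimension $n-\lceil n/k\rceil$ from which types can be read pair by pair. This bound is sharp for every $k$.

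## 1. Introduction

A set encoder can process a graph once the edges have been stored in the coordinates of the nodes. Wang et al. (2024) do this with the symmetric rank decomposition (SRD) $D+A=QQ^T$, where $A$ and $D$ are the adjacency and degree matrices. Their main result, Theorem 3.1, turns graph isomorphism into equality of point sets up to the orthogonal group $O(r)$. Here $r=\operatorname{rank}(D+A)$, which is $n$ minus the number of bipartite components. A layer of their Point Set Transformer (PST) takes $O(n^2r)$ time, so it is natural to ask how small $r$ can be.

Two kinds of geometric representation bear on this question. The first kind respects the symmetries of the graph and prescribes exact inner products or distances. To our knowledge, the best general bound of this kind is $n-2$, for graphs that are neither complete nor empty (Einhorn & Schoenberg, 1966; Nguyen Van Thé, 2008; Roy, 2010). The second kind prescribes only inequalities and can use fewer dimensions (Alon et al., 1985; Reiterman et al., 1989; Fiduccia et al., 1998). However, it need not respect automorphisms, and the isomorphism theorem then fails.

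This paper determines the dimension that symmetry requires. Our *complementary decomposition* solves one convex program and returns two Gram matrices, one for the graph and one for its complement. Their product is zero, so one of them has rank at most $n/2$. A version of the program relative to a subspace can be iterated, which handles any number of edge types. Matching lower bounds come from highly symmetric graphs.

**Differences from symmetric rank decomposition.** Our conversion departs from SRD in two ways, and Proposition 5.2 shows that neither can be dropped.

- SRD gives every non-edge inner product zero. We prescribe only signs. Prescribing zeros forces dimension $n-1$ on a path.
- SRD always gives edges the larger inner products. We let the graph decide whether edges are acute or obtuse. Fixing that choice in favor of edges forces dimension $n-2$ on a balanced complete bipartite graph.

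In summary, we lower the dimension of the graph-to-set theorem to $\lfloor n/2\rfloor$, extend it to $k$ types in dimension $n-\lceil n/k\rceil$, and prove both bounds sharp.

## 2. Preliminary

Let $V=\{1,\dots,n\}$ with $n\ge2$. A graph is a pair $\mathcal G=(A,X)$, where $A$ is the adjacency matrix of a simple undirected graph on $V$ and $X_v$ is the feature of node $v$. A permutation $\pi$ acts by $\pi(A)_{\pi(u)\pi(v)}=A_{uv}$ and $\pi(X)_{\pi(v)}=X_v$. We write $(A,X)\simeq(A',X')$ if some $\pi$ maps one pair to the other. A construction is *equivariant* if it commutes with all permutations.

We write $Q_v$ for row $v$ of $Q$, viewed as a column vector, and $J$ for the all-ones matrix. Symmetric matrices carry the inner product $\langle M,N\rangle=\operatorname{tr}(MN)$ and the norm $\|\cdot\|_F$.

**Definition 2.1.** A *conversion of dimension $r$* assigns to each $A$ a matrix $Q=Q(A)\in\mathbb R^{n\times r}$, specified up to right multiplication by $O(r)$. It is *lossless* if, for all graphs,
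$$
(A,X)\simeq(A',X')\iff \exists R\in O(r):\ \{\!\!\{(X_v,RQ_v)\mid v\in V\}\!\!\}=\{\!\!\{(X'_v,Q'_v)\mid v\in V\}\!\!\},
$$
where $Q'=Q(A')$.

Theorem 3.1 of Wang et al. says that SRD, padded with zero columns, is lossless. As in that theorem, the coordinates do not depend on $X$.

**Proposition 2.2.** A conversion is lossless if and only if $K(A)=Q(A)Q(A)^T$ is equivariant and injective. In that case $K(A)$ and $A$ are fixed by the same permutations.

**Complementary decomposition.** A *pattern* is a symmetric matrix $S\in\{-1,0,1\}^{n\times n}$ with $S_{uu}=1$ for all $u$. Let $\Omega$ be its set of nonzero positions. Let $W\subseteq\mathbb R^n$ be a subspace with orthogonal projector $P$. Consider the convex program
$$
\begin{aligned}
\text{minimize}\quad &F(M)=n\operatorname{tr}M-\sum_{(u,v)\in\Omega}\log(S_{uv}M_{uv})+\tfrac12\|M-PMP\|_F^2\\
\text{over}\quad &M=M^T,\quad PMP\succeq0,\quad S_{uv}M_{uv}>0\ \text{ for }(u,v)\in\Omega .
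\end{aligned}\tag{1}
$$

**Definition 2.3.** The *complementary decomposition* of $(S,W)$ is the pair $(M,N)$, where $M$ is the minimizer of (1) with least Frobenius norm, and
$$
N_{uv}=\begin{cases}n\delta_{uv}-1/M_{uv},&(u,v)\in\Omega,\\ 0,&\text{otherwise.}\end{cases}
$$

Thus $M$ has the signs of $S$ on $\Omega$, and $\operatorname{sign}N_{uv}=-S_{uv}$ for all $u\ne v$.

**Proposition 2.4.** The pair $(M,N)$ is well defined and equivariant in $(S,W)$. It satisfies
$$
PMP\succeq0,\qquad PNP\succeq0,\qquad (PMP)(PNP)=0.
$$
Consequently, the subspaces $W_M=W\cap\ker(PMP)$ and $W_N=W\cap\ker(PNP)$ satisfy
$$
\dim W_M+\dim W_N\ge\dim W.
$$

## 3. Graph as Point Set in Fewer Dimensions

This section states the two conversions. The first treats ordinary graphs with one vector per node, and the second treats typed edges with several channels. All proofs are in Appendix A.

### 3.1 Complementary Decomposition for Coordinates

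Take $W=\mathbb R^n$, with $S_{uv}=1$ on edges and $S_{uv}=-1$ on non-edges. Then $M$ and $N$ are Gram matrices with opposite off-diagonal signs, and their ranks sum to at most $n$. We decompose the one of smaller rank.

**Theorem 3.1.** There is a lossless conversion of dimension $\lfloor n/2\rfloor$ with the following property. For each $A$ there is a sign $\varepsilon$ such that all points have length $\rho$, where $\rho=1$ if $\varepsilon=1$ and $\rho=2$ if $\varepsilon=-1$. For $u\ne v$,
$$
\frac{\varepsilon\langle Q_u,Q_v\rangle}{\rho^2}\ \ge\ \frac1{n-1}\quad\text{if }A_{uv}=1,
\qquad
\frac{\varepsilon\langle Q_u,Q_v\rangle}{\rho^2}\ \le\ -\frac1{n-1}\quad\text{if }A_{uv}=0 .
$$

The radius records $\varepsilon$, so any two points determine whether their nodes are adjacent. For example, the 5-cycle becomes a regular pentagon in the plane, whereas SRD places it in $\mathbb R^5$. The smaller dimension does not reduce the worst-case angular margin: on the complete graph, the SRD vectors also have cosine $1/(n-1)$.

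### 3.2 Coordinates for Typed Edges

A *$k$-typed graph* is a pair $(c,X)$, where $c$ assigns a type in $\{0,\dots,k-1\}$ to every unordered pair of distinct nodes. Isomorphisms must preserve types. Ordinary graphs have $k=2$, and molecules with three bond types have $k=4$. As in the parameterized SRD of Wang et al., a point may have several channels, all transformed by the same orthogonal matrix.

**Theorem 3.2.** Let $k\ge2$, $r=n-\lceil n/k\rceil$ and $\ell=\lceil\log_2k\rceil$. One can assign to every $c$ a word $\tau$ of at most $\ell$ bits and channels $Q^0,\dots,Q^\ell\in\mathbb R^{n\times r}$, specified up to a common element of $O(r)$, such that the following hold.

1. The word $\tau$ is invariant under relabeling, and all matrices $Q^a(Q^b)^T$ are equivariant.
2. The type $c(uv)$ is a fixed function of $\tau$ and the signs, in $\{-,0,+\}$, of
$$\langle Q^0_u,Q^j_v\rangle+\langle Q^j_u,Q^0_v\rangle,\qquad j=1,\dots,\ell.$$
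3. We have $(c,X)\simeq(c',X')$ if and only if $\tau=\tau'$ and, for some $R\in O(r)$,
$$\{\!\!\{(X_v,RQ^0_v,\dots,RQ^\ell_v)\mid v\in V\}\!\!\}=\{\!\!\{(X'_v,Q'^0_v,\dots,Q'^\ell_v)\mid v\in V\}\!\!\}.$$

Moreover, there is a single channel $Q\in\mathbb R^{n\times r}$ with equivariant Gram matrix in which pairs of different types have different inner products.

The proof repeatedly halves the list of types while shrinking a subspace $W$ that will be discarded. When $k$ is odd, one type is left unpaired and gets sign zero. The matrix $N$ recognizes this type, while $M$ does not. The two choices therefore leave $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ types to resolve. These numbers sum to $k$, so by Proposition 2.4 one of the choices does not decrease the dimension of $W$ per remaining type.

## 4. Computing and Encoding the Coordinates

An approximate solution of (1) may have full rank, and an arbitrary solver may break equivariance. The next theorem avoids both problems. As for SRD, we work in exact real arithmetic with eigendecomposition as a primitive.

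**Theorem 4.1.** A deterministic algorithm computes a conversion satisfying Theorem 3.1 with margin $1/(2n)$ in place of $1/(n-1)$. It uses $O(n^2\log n)$ eigendecompositions of symmetric $n\times n$ matrices and $O(n^5\log n)$ other operations.

The iteration is approximate, but its output has dimension at most $\lfloor n/2\rfloor$ and is exactly lossless.

**Attention.** PST can use these coordinates directly. Give node $u$ the channels $Q_u/\rho$ and $\varepsilon Q_u/\rho$. Its attention network then has access to $x=\varepsilon\langle Q_u,Q_v\rangle/\rho^2$, and for $u\ne v$,
$$
\operatorname{ReLU}(2nx)-\operatorname{ReLU}(2nx-1)=A_{uv}.
$$
Two hidden units thus recover all edges in the first attention layer.

## 5. Optimality

This section shows that the dimensions in Section 3 are sharp. The lower bounds hold regardless of running time and numerical precision.

### 5.1 Ordinary Graphs

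Call a conversion *sign-decoded* if, for each $A$, there is $\varepsilon\in\{\pm1\}$ such that $\varepsilon K(A)_{uv}$ is positive on edges and negative on non-edges.

**Theorem 5.1.** Every lossless conversion has dimension $r\ge\lfloor n/2\rfloor-1$. It has $r\ge\lfloor n/2\rfloor$ if either of the following holds:

- $n$ is a prime power congruent to $1$ modulo $4$;
- the conversion is sign-decoded.

The first bound makes no assumption about how the graph is recovered from the points. Among sign-decoded conversions, Theorem 3.1 is exactly optimal for every $n\ge2$.

**Proposition 5.2.** Consider a lossless conversion of dimension $r$.

1. If the off-diagonal entries of $K(A)$ always vanish exactly on non-edges, then $r\ge n-1$.
2. If $n\ge4$ is even and every edge always has a larger inner product than every non-edge, then $r\ge n-2$.

### 5.2 Typed Graphs

**Theorem 5.3.** Let $k\ge2$. Assign to each $k$-typed graph any finite number of channels $Q^a\in\mathbb R^{n\times r}$, with all matrices $Q^a(Q^b)^T$ equivariant. Suppose the type of $uv$ is determined by the inner products among the channels of $u$ and $v$, through a rule that may depend on the graph. If $n=q^2$ for a prime power $q$ with $k\mid q+1$, then
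$$r\ge n-\lceil n/k\rceil .$$
For fixed $k$ and $n\to\infty$, we have $r\ge(1-1/k-o(1))n$.

By Dirichlet's theorem there are infinitely many such $q$ for each $k$. For these orders, Theorem 3.2 cannot be improved even with more channels or a longer word $\tau$.

## 6. Related Work

**Symmetric representations of graphs.** The conversion framework, its isomorphism theorem and PST are due to Wang et al. (2024). The closest earlier dimension bounds concern two-distance representations, whose distance matrices are automatically equivariant. Nguyen Van Thé (2008) obtains dimension $n-2$ also for edge-colored complete graphs with at least two colors. Roy (2010) computes the minimum two-distance dimension of every graph, using a choice between the graph and its complement. That dimension is at most $(n-1)/2$ for primitive strongly regular graphs, but he notes that it is $n-2$ for almost all graphs. Adjacency-identifying encodings (Müller & Morris, 2024; Siraudin & Morris, 2026) recover edges from attention scores built on Laplacian eigenvectors.

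**Representations without symmetry.** Sign rank (Alon et al., 1985), threshold representations (Reiterman et al., 1989; Fiduccia et al., 1998) and inner-product decoders (Lee et al., 2024) concern a single labeled graph. They address a different problem. For example, $K_{m,m}$ has a threshold representation in dimension $m$ (Fiduccia et al., 1998), but an automorphism-invariant one needs $2m-2$ dimensions by the proof of Proposition 5.2. Canonical labeling does not remove this obstruction, because Proposition 2.2 requires invariance under every automorphism.

**Techniques.** Logarithmic barriers and rank bounds from complementary slackness are standard in semidefinite programming (Vandenberghe & Boyd, 1996; Alizadeh et al., 1997). Pairing vector representations of a graph and its complement goes back to Lovász (1979). Our algorithm uses the standard contraction analysis of projected gradient descent. The examples in Theorem 5.3 are known amorphic cyclotomic schemes (Baumert et al., 1982; van Dam & Muzychuk, 2010), whose relevant properties we prove below.

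## 7. Conclusion

The graph-to-set theorem holds in dimension $\lfloor n/2\rfloor$, and with $k$ pair types it holds in dimension $n-\lceil n/k\rceil$. One convex decomposition gives both bounds, and automorphisms show that both are sharp.

## 8. Limitations

Our bounds are worst-case, and we report no experiments. For arbitrary lossless conversions, a gap of one dimension remains at orders not covered by Theorem 5.1. The typed lower bound assumes pairwise decoding, and the running time and margin guarantees cover ordinary graphs only. Preprocessing costs more than for SRD. We do not claim that the path and cycle counting theorems of Wang et al. carry over to the smaller coordinates.

## A. Proof

We use the standard fact that two families of vectors in $\mathbb R^r$ with the same Gram matrix differ by an element of $O(r)$.

### A.1 Proof of Proposition 2.2

Suppose $K$ is equivariant and injective. If $\pi$ maps $(A,X)$ to $(A',X')$, then $K(A')=\pi(K(A))$. Hence $Q'_{\pi(v)}=RQ_v$ for some $R\in O(r)$ and all $v$, and the multisets agree. Conversely, equal multisets give a permutation $\pi$ with $\pi(X)=X'$ and
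$$K(A')=\pi(K(A))=K(\pi(A)).$$
Injectivity gives $A'=\pi(A)$.

Now suppose the conversion is lossless, and take the distinct features $X_v=v$. Since $(A,X)\simeq(\pi(A),\pi(X))$, the two multisets agree up to some $R$. The features force $v$ to be matched with $\pi(v)$, so $K(\pi(A))=\pi(K(A))$. If $K(A)=K(A')$, then the multisets of $(A,X)$ and $(A',X)$ agree up to some $R$. These graphs are therefore isomorphic. Only the identity preserves $X$, so $A=A'$.

Finally, $\pi(K(A))=K(A)$ is equivalent to $K(\pi(A))=K(A)$, and hence to $\pi(A)=A$. ∎

### A.2 Proof of Proposition 2.4

**Existence.** The matrix $I+S/(2n)$ is positive definite and has the required signs, so it is feasible. For feasible $M$, put $C=PMP$ and $B=M-C$. Then $\operatorname{tr}C\ge\|C\|_F$ and $\operatorname{tr}B\ge-\sqrt n\|B\|_F$. Therefore
$$
F(M)\ge n\|C\|_F-n^{3/2}\|B\|_F+\tfrac12\|B\|_F^2-n^2\log(1+\|B\|_F+\|C\|_F).
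$$
The right side tends to infinity with $\|M\|_F$. On bounded sets, $F$ also tends to infinity when an entry indexed by $\Omega$ tends to zero. Hence the sublevel sets are compact.

Since $F$ is convex, its minimizers form a nonempty compact convex set. This set has a unique element $M$ of least norm. Relabeling $(S,W)$ relabels the program and preserves norms, so $M$ and $N$ are equivariant.

**Complementarity.** The map $H\mapsto PHP$ is an orthogonal projection on the space of symmetric matrices. The gradient of $F$ at $M$ is therefore
$$Y=N+B.$$
If $PHP\succeq0$, then $M+tH$ is feasible for small $t>0$, so $\langle Y,H\rangle\ge0$. Applying this to $\pm H$ with $PHP=0$ gives $Y=PYP$. Applying it to $H=xx^T$ gives $Y\succeq0$. Since $PBP=0$, we obtain
$$PNP=PYP=Y\succeq0.$$

The matrix $tM$ is feasible for every $t>0$. Differentiating at $t=1$ gives $0=\langle Y,M\rangle=\langle Y,C\rangle$. Two positive semidefinite matrices with zero inner product have zero product, so $CY=0$.

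The ranges of $C$ and $Y$ are thus orthogonal subspaces of $W$, and
$$\dim W_M+\dim W_N=2\dim W-\operatorname{rank}C-\operatorname{rank}Y\ge\dim W.\qquad∎$$

### A.3 Proof of Theorem 3.1

Let $S^+$ have entry $1$ on the diagonal and on edges, and $-1$ on non-edges. Let $(M,N)$ be the complementary decomposition of $(S^+,\mathbb R^n)$. By Proposition 2.4, $M,N\succeq0$ and $MN=0$. Every position belongs to $\Omega$, so
$$
0=(MN)_{uu}=\sum_vM_{uv}\Big(n\delta_{uv}-\frac1{M_{uv}}\Big)=nM_{uu}-n .
$$
Hence $M_{uu}=1$ and $N_{uu}=n-1$.

Put $K^+=M$ and $K^-=N/(n-1)$. Both are positive semidefinite with unit diagonal, and
$$
K^+K^-=0,\qquad K^+_{uv}K^-_{uv}=-\frac1{n-1}\quad(u\ne v).\tag{2}
$$
All their entries have absolute value at most $1$. The second identity then shows that all off-diagonal entries have absolute value at least $1/(n-1)$. The first identity gives $\operatorname{rank}K^++\operatorname{rank}K^-\le n$.

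Set $\varepsilon=1$ if $\operatorname{rank}K^+\le\operatorname{rank}K^-$, and $\varepsilon=-1$ otherwise. Define $\rho$ as in the theorem and let $K(A)=\rho^2K^\varepsilon$. This matrix has rank at most $\lfloor n/2\rfloor$, so $K(A)=QQ^T$ for some $Q\in\mathbb R^{n\times\lfloor n/2\rfloor}$. The claimed lengths and inequalities follow.

The construction of $K(A)$ is equivariant. Its diagonal determines $\varepsilon$, and its signs then determine $A$. By Proposition 2.2, the conversion is lossless. ∎

### A.4 Proof of Theorem 3.2

**The recursion.** Start with $c_1=c$, $k_1=k$ and $W_1=\mathbb R^n$. Suppose $c_j$ takes values in $\{0,\dots,k_j-1\}$ and $k_j\ge2$. Put $p=\lfloor k_j/2\rfloor$, and define a pattern by $S_{uu}=1$ and
$$
S_{uv}=\begin{cases}1,&c_j(uv)<p,\\-1,&p\le c_j(uv)<2p,\\0,&c_j(uv)=2p.\end{cases}
$$
The last case can occur only when $k_j$ is odd. Let $(M,N)$ be the complementary decomposition of $(S,W_j)$.

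*Case 0: $\dim W_M\ge\lceil k_j/2\rceil\dim W_j/k_j$.* Set
$$Z_j=M,\qquad W_{j+1}=W_M,\qquad k_{j+1}=\lceil k_j/2\rceil.$$
Let $c_{j+1}(uv)=c_j(uv)$ if $c_j(uv)<p$, and $c_{j+1}(uv)=c_j(uv)-p$ otherwise.

We can recover $c_j(uv)$ from $c_{j+1}(uv)$ and the sign of $M_{uv}$. If $c_{j+1}(uv)=p$, then $c_j(uv)=2p$. Otherwise $c_j(uv)$ equals $c_{j+1}(uv)$ when $M_{uv}>0$, and $c_{j+1}(uv)+p$ when $M_{uv}<0$.

*Case 1: otherwise.* Proposition 2.4 gives $\dim W_N\ge p\dim W_j/k_j$. Set
$$Z_j=N,\qquad W_{j+1}=W_N,\qquad k_{j+1}=p,\qquad c_{j+1}=c_j\bmod p.$$
Here $c_j(uv)$ equals $2p$ when $N_{uv}=0$. It equals $c_{j+1}(uv)$ when $N_{uv}<0$, and $c_{j+1}(uv)+p$ when $N_{uv}>0$.

In both cases,
$$
W_{j+1}\subseteq W_j,\qquad \frac{\dim W_{j+1}}{k_{j+1}}\ge\frac{\dim W_j}{k_j},\qquad x^TZ_jy=0\ \text{ for }x,y\in W_{j+1}.
$$
After some number $L\le\ell$ of steps, we reach $k_{L+1}=1$. The final subspace $W=W_{L+1}$ has dimension at least $\lceil n/k\rceil$, and every $Z_j$ vanishes on $W\times W$. Set $Z_j=0$ for $L<j\le\ell$.

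Let $\tau$ record the cases taken. It determines all the $k_j$. Starting from $c_{L+1}=0$ and applying the recovery rules backwards, we obtain $c(uv)$ from $\tau$ and the signs of the $(Z_j)_{uv}$.

**The coordinates.** Let $\Pi$ be the orthogonal projector onto $W^\perp$. Its rank is at most $r$, so we may choose $Q^0\in\mathbb R^{n\times r}$ with $Q^0(Q^0)^T=\Pi$. Define
$$Q^j=(I-\tfrac12\Pi)Z_jQ^0,\qquad j=1,\dots,\ell.$$
Since $(I-\Pi)Z_j(I-\Pi)=0$,
$$
Q^0(Q^j)^T+Q^j(Q^0)^T=\Pi Z_j+Z_j\Pi-\Pi Z_j\Pi=Z_j.\tag{3}
$$
This proves statement 2.

By induction on $j$, the word $\tau$ is invariant, and $\Pi$ and the $Z_j$ are equivariant. Each $Q^a(Q^b)^T$ is a polynomial in these matrices, which proves statement 1. Replacing $Q^0$ by $Q^0R$ multiplies every channel by the same $R$.

For statement 3, an isomorphism preserves $\tau$ and the Gram matrix of all the vectors $Q^a_v$. One orthogonal matrix therefore matches them all. Conversely, equal words and equal multisets give a bijection that preserves the features and all these inner products. By statement 2, it preserves types.

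**One channel.** Put $Q(t)=Q^0+\sum_{j=1}^{\ell}t^{2j-1}Q^j$. By (3), the odd part of the matrix polynomial $Q(t)Q(t)^T$ is $\sum_jt^{2j-1}Z_j$. Two pairs of different types differ in some $Z_j$, so their entries are different polynomials in $t$. Take the least positive integer $t$ at which none of these finitely many differences vanishes. This integer is invariant under relabeling, so $Q(t)$ has the required properties. ∎

### A.5 Proof of Theorem 4.1

Let $[Z]_+$ be obtained by replacing the negative eigenvalues of $Z$ by zero. This is the Frobenius projection onto the positive semidefinite cone, so it is nonexpansive. Define
$$
\varphi(x)=\begin{cases}x-n-1/n,&x<1/n,\\-1/x,&1/n\le x\le1,\\x-2,&x>1.\end{cases}
$$
This function is continuous, and all its slopes lie in $[1,n^2]$.

Use $S^+$ and $K^\pm$ from Section A.3, and put $S^-=2I-S^+$. For $\sigma\in\{+,-\}$, define
$$
T_\sigma(Z)=\Big[Z-n^{-2}\big(nI+S^\sigma\odot\varphi(S^\sigma\odot Z)\big)\Big]_+,
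$$
where the product $\odot$ and the function $\varphi$ act entrywise. For $s=\pm1$, the map $x\mapsto x-n^{-2}s\varphi(sx)$ has slopes in $[0,1-n^{-2}]$. Hence $T_\sigma$ is a contraction with factor $1-n^{-2}$.

The entries of $S^\sigma\odot K^\sigma$ lie in $[1/(n-1),1]$. By (2),
$$
nI+S^\sigma\odot\varphi(S^\sigma\odot K^\sigma)=(n-1)K^{-\sigma}.
$$
The matrices $K^+$ and $K^-$ are positive semidefinite with orthogonal ranges, so $T_\sigma(K^\sigma)=K^\sigma$.

Starting at zero, apply $T_\sigma$ exactly $\lceil n^2\log(8n^2)\rceil$ times to obtain $Z^\sigma\succeq0$. Since $\|K^\sigma\|_F\le n$,
$$\|Z^\sigma-K^\sigma\|_F\le\delta:=\frac1{8n}.$$
Set $\widehat Z^\sigma=[Z^\sigma-\delta I]_+$. By Weyl's inequality, $Z^\sigma$ has at most $\operatorname{rank}K^\sigma$ eigenvalues greater than $\delta$. Therefore
$$
\operatorname{rank}\widehat Z^\sigma\le\operatorname{rank}K^\sigma,\qquad \|\widehat Z^\sigma-K^\sigma\|_{\mathrm{op}}\le2\delta=\frac1{4n}.
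$$

The off-diagonal entries of $\widehat Z^\sigma$ have the signs of $S^\sigma$ and absolute value at least $3/(4n)$. Its diagonal entries are within $1/(4n)$ of $1$. Rescale the rows and columns symmetrically to make the diagonal equal to $1$. This preserves the rank and leaves a margin of at least $3/(4n+1)\ge1/(2n)$.

The two resulting matrices have ranks summing to at most $n$. Choose between them, scale and factor as in Section A.3. Every operation on Gram matrices is equivariant, so the conversion is lossless. Each iteration uses one eigendecomposition and $O(n^3)$ other operations. ∎

### A.6 Proof of Theorem 5.1

Consider a graph consisting of $m\ge1$ disjoint edges and some isolated nodes. Let $U$ be the set of its $2m$ matched nodes. By Proposition 2.2, the restriction of $K$ to $U$ has a constant value $\alpha$ on the diagonal, $\beta$ on edges and $\gamma$ on other pairs.

On zero-sum vectors, this restriction has two eigenvalues:

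- $\alpha-\beta$, on the $m$-dimensional space of vectors that sum to zero on each edge;
- $\alpha+\beta-2\gamma$, on the $(m-1)$-dimensional space of zero-sum vectors that are constant on each edge.

Let $\mathcal L=\operatorname{span}\{Q_u-Q_v\mid u,v\in U\}$. Its dimension is the sum of the multiplicities of those two eigenvalues that are nonzero.

If $m\ge2$ and $\mathcal L=0$, all matched nodes have the same point. Transposing two nodes from different edges would then preserve $K$ but not $A$, contradicting Proposition 2.2. Hence
$$
\dim\mathcal L\ge m-1,\qquad\text{and}\qquad \dim\mathcal L\ge m\ \text{ if }\alpha\ne\beta.\tag{4}
$$
Taking $m=\lfloor n/2\rfloor$ proves the first bound.

**Sign-decoded conversions.** For $n=2$, the points are nonzero, so $r\ge1$. For larger $n$, observe that $\mathcal L$ is orthogonal to $s=\sum_{u\in U}Q_u$ and to $Q_z$ for every isolated node $z$. This holds because the automorphisms fixing all isolated nodes act transitively on $U$.

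If $n=2m+1$, use one isolated node. Its point is nonzero, so (4) gives $r\ge m$.

If $n=2m+2$, use two isolated nodes $y$ and $z$.

- When $\varepsilon=1$, the vectors $s,Q_y,Q_z$ have pairwise negative inner products, so they cannot lie on a line through the origin. Thus $r\ge(m-1)+2$.
- When $\varepsilon=-1$, we have $\beta<0\le\alpha$, so $\dim\mathcal L\ge m$. Since $Q_y\ne0$, again $r\ge m+1$.

**Prime powers.** Let $n\equiv1\pmod4$ be a prime power. Take the Paley graph on $\mathbb F_n$, where $x$ and $y$ are adjacent if $x-y$ is a nonzero square. Its automorphisms $x\mapsto a^2x+b$, with $a\ne0$, act transitively on nodes, on edges and on non-edges. Hence $K\in\operatorname{span}\{I,A,J\}$.

On zero-sum vectors, $A$ has the eigenvalues $(-1\pm\sqrt n)/2$, each with multiplicity $(n-1)/2$. If $r<(n-1)/2$, then $K$ vanishes on both eigenspaces and is a multiple of $J$. It is then fixed by every permutation, contradicting Proposition 2.2. ∎

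### A.7 Proof of Proposition 5.2

For statement 1, take the path with its nodes in order. Deleting the first row and last column of $K$ leaves a triangular matrix with nonzero diagonal. Thus $\operatorname{rank}K\ge n-1$.

For statement 2, take $K_{m,m}$ with $n=2m$. By symmetry, $K$ has values $\alpha$ on the diagonal, $\beta$ on edges and $\gamma$ on non-edges. Positive semidefiniteness and the hypothesis give $\alpha\ge\beta>\gamma$. On the $(n-2)$-dimensional space of vectors summing to zero on each side, $K$ has the positive eigenvalue $\alpha-\gamma$. ∎

### A.8 Proof of Theorem 5.3

**The graph.** Let $V=\mathbb F_{q^2}$, and let $H$ be the subgroup of index $k$ in its multiplicative group. Since $k\mid q+1$, the group $H$ contains $\mathbb F_q^*$, and in particular $-1$. Let the type of $xy$ be the coset of $H$ containing $x-y$.

The maps $x\mapsto hx+b$, with $h\in H$, are automorphisms. They have $k+1$ orbits on ordered pairs: the diagonal and the $k$ types. The invariant matrices therefore form a space of dimension $k+1$.

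For each of the $q+1$ one-dimensional $\mathbb F_q$-subspaces $\Lambda\subset V$, let
$$P_\Lambda(x,y)=q^{-1}\mathbf 1[x-y\in\Lambda].$$
This matrix averages over additive cosets of $\Lambda$, so it is an orthogonal projector of rank $q$. For $\Lambda\ne\Lambda'$, we have $V=\Lambda\oplus\Lambda'$ and hence $P_\Lambda P_{\Lambda'}=J/n$. The matrices $P_\Lambda-J/n$ are thus mutually orthogonal projectors of rank $q-1$.

Each coset of $H$ is the union of $g=(q+1)/k$ sets $\Lambda\setminus\{0\}$. Let $E_t$ be the sum of the projectors $P_\Lambda-J/n$ belonging to type $t$. Then
$$
\operatorname{rank}E_t=\frac{n-1}k,\qquad E_t(x,y)=\frac{\mathbf 1[c(xy)=t]}q-\frac gn\quad(x\ne y).\tag{5}
$$
Each $E_t$ has constant diagonal and is therefore invariant. Together with $J/n$, the $E_t$ are $k+1$ nonzero, mutually orthogonal projectors. They form a basis of the invariant matrices.

**The rank bound.** Write
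$$
Q^a(Q^b)^T=C_*^{ab}\,\frac Jn+\sum_{t=0}^{k-1}C_t^{ab}E_t .
$$
Transposing shows that each coefficient matrix $C_t=(C_t^{ab})$ is symmetric. Choose a real vector $z$ such that $z^TC_tz\ne0$ whenever $C_t\ne0$. This is possible because a finite product of nonzero polynomials is nonzero.

The matrix $\sum_az_aQ^a$ has $r$ columns, and the coefficient of $E_t$ in its Gram matrix is $z^TC_tz$. Therefore
$$
r\ge\frac{n-1}k\cdot\#\{t\mid C_t\ne0\}.
$$
If $C_s=C_t=0$ for two distinct types $s$ and $t$, then (5) shows that pairs of those types have identical inner products in all channels. The diagonals are constant as well. No decoding rule could distinguish these two types.

At least $k-1$ of the matrices $C_t$ are thus nonzero. Since $n\equiv1\pmod k$,
$$r\ge\frac{(k-1)(n-1)}k=n-\lceil n/k\rceil .$$

For general $n$, the prime number theorem in arithmetic progressions gives a prime $q\equiv-1\pmod k$ with $q\le\sqrt n$ and $q=(1-o(1))\sqrt n$. Add $n-q^2$ nodes to the graph above, and give every new pair type $0$. The automorphisms extend by fixing the new nodes. Applying the same argument to the original $q^2$ rows gives $r\ge(1-1/k)(q^2-1)=(1-1/k-o(1))n$. ∎
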